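\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbf 1}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\mFDR}{\mathrm{mFDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\title{Sharp False Discovery Rate Control for the Plug-in Mirror Rule\\ in Structured Hypothesis Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror thresholds are often applied to scores learned from the very data being tested. Perets and Mannor study this plug-in rule for finite counts of null draws and a kernel-smoothed prior. If reflecting one null count moves the fitted scores by at most $\delta$, they bound the false discovery rate (FDR) by $\tau+O(\delta)$. Their bounds need stability hypotheses on the rule's own ranking and cutoff. We remove both hypotheses and determine the price. With $N$ hypotheses, order $N$ discoveries and a bounded density of null scores at the cutoff, the worst-case excess of the FDR over $\tau$ has order $\delta\log(1/\delta)+N^{-1/2}$. The upper bound holds for every $\delta$-stable learner, and the kernel estimator itself attains the $N^{-1/2}$ term. This loss is confined to exceptional levels: when the mirror scores have bounded density, the excess averaged over $\tau$ is $O(\delta+1/N)$. Finally, a certificate computed from a single fit gives exact FDR control with no density condition.
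\end{abstract}

\section{Introduction}
Suppose a laboratory screens $N$ related hypotheses and can afford only a few reference samples for each. It fits a smooth model of where signals are likely and scores every hypothesis under that model. It then picks a cutoff by comparing the scores with those that the reflected observations would have received. This is Rule~2 of Perets and Mannor~\cite{PM}. It uses the data twice, which creates three difficulties. First, the fitted ranking depends on the signs of the nulls, so the martingale behind the mirror threshold~\cite{BC} is lost. Second, the cutoff can jump a long way when the scores barely move. Third, the usual cure of hiding the signs from the learner is costly when each hypothesis carries little evidence.

The main theorem of \cite{PM}, their Theorem~2, gives a slack of $O(\delta)$ over the target level $\tau$, where $\delta$ is the effect of one reflected null on the scores. It assumes \emph{ranking stability} for the FDR and \emph{threshold stability} for the marginal FDR. These hypotheses rule out the first two difficulties directly. Without them the theorem bounds only the marginal FDR, and its slack is the spacing of the score lattice, which does not shrink with $N$ or $\delta$. The authors leave this gap open.

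We resolve it in three parts. For the unmodified rule and with neither hypothesis, we prove a slack of order $\delta\log(1/\delta)+N^{-1/2}$ for both error rates. We show that both terms are necessary, so the rate $O(\delta)$ cannot hold at every level. We then show that $O(\delta+1/N)$ does hold on average over the level, and that a check on the fitted scores makes control exact.

Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:setup} fixes the model and our two assumptions, and Section~\ref{sec:rules} states the rules and guarantees. Full proofs are in the appendices.

\section{Preliminary Definitions and Related Works}\label{sec:related}
\textbf{Error rates.} If a rule makes $R$ rejections, $V$ of them false, then $\FDP=V/(R\vee1)$, $\FDR=\E[\FDP]$ and $\mFDR=\E V/\E R$.

\textbf{Learned scores} have been handled in three main ways. First, masking~\cite{AdaPT} and cross-weighting~\cite{IHW} obtain exact control by limiting what the learner sees. Second, some analyses allow a full-data fit. Zhang and Chen~\cite{CAMT} prove asymptotic control for a parametric plug-in mirror rule, and Li and Barber~\cite{SABHA} bound the inflation of a weighted Benjamini--Hochberg rule by a Rademacher complexity. Third, robustness bounds for mirror thresholds use the conditional odds of each null sign~\cite{BCS,Zhang}. These odds can be infinite for a deterministic fit, since the other scores may reveal the sign.

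\textbf{The closest work} is \cite{PM}. Besides the bounds above, it states an mFDR bound for rapidly decaying kernels without a full proof. Its predecessor \cite[Theorem~E.1]{PM0} infers a slack of $O(1/N)$ for continuous $p$-values from single-flip stability. Theorem~\ref{thm:lower}, read with $k_i=\I\{p_i>1/2\}$, shows that stability does not imply that rate.

\textbf{Uniform stability} was introduced in \cite{BE}. Nguyen-Cung and Nguyen~\cite{NN}, sharpening \cite{BKZ}, obtained the optimal moment bound by counting the fixed points of a random map on the cube. Our Lemma~\ref{lem:tilt} is a localized form of their argument. Their theorem does not apply directly here, because rejection indicators are not stable and the cutoff is chosen from the data. Smoothing the indicators at width $w$ costs $w+\delta/w$, which is at least of order $\sqrt\delta$. Our logarithmic lower bound borrows the idea of a rare, well-separated best predictor from Dewasurendra~\cite{Dew}. Our certificate extends the leave-one-out count of \cite{BCS}, whose e-value form appears in \cite{RB}, and its randomization is in the spirit of \cite{XR}.

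\section{Problem Setup and Methods}\label{sec:setup}
Hypothesis $i\in\{1,\dots,N\}$ has a location $\loc_i$, a budget of $m_i\ge1$ null draws, and a count $k_i\in\{0,\dots,m_i\}$ of draws at least as extreme as its statistic. Let $\mathcal H_0$ be the set of nulls. Write $k^{(i)}$ for the count vector after the \emph{flip} $k_i\mapsto m_i-k_i$.

\textbf{The kernel fit.} In \cite{PM}, $P_0$ is the uniform law of a count and $P_1$ is Beta--Binomial with shapes $a<1<b$. The pooled parameters $\bar\alpha$ and $b$ are set first. The prior null probability is then fitted over the Hilbert space of a kernel $K$:
\begin{equation}\label{eq:fit}
\hat\alpha=\arg\min_\alpha\ -\sum_{i}\log\big[\alpha(\loc_i)P_{0,i}+(1-\alpha(\loc_i))P_{1,i}\big]+\lambda\|\alpha-\bar\alpha\|_{\mathcal H_K}^2+\gamma\Lambda_{[0,1]}(\alpha).
\end{equation}
Here $P_{\cdot,i}=P_\cdot(k_i,m_i)$, and $\Lambda_{[0,1]}$ sums the squared distances of the values $\alpha(\loc_i)$ from $[0,1]$. The score of a count is its fitted local FDR, $\hat\alpha P_0/(\hat\alpha P_0+(1-\hat\alpha)P_1)$.

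\textbf{General scores.} We allow any learner. Let $g_j(x;k)\in\mathbb R$ be the score that the fit to $k$ assigns to count $x$ at hypothesis $j$. The score and mirror score of $j$ are
\[
T_j=g_j(k_j;k),\qquad \tilde T_j=g_j(m_j-k_j;k).
\]
We call the values $T_j,\tilde T_j$ with $j\in\mathcal H_0$ the \emph{null scores}.

\begin{assumption}[Null symmetry]\label{as:null}
Given the labels, locations and budgets, $k^{(i)}$ has the same law as $k$ for every $i\in\mathcal H_0$.
\end{assumption}

\begin{assumption}[Single-flip displacement]\label{as:delta}
There is a constant $\delta\in(0,1]$ such that $|g_j(x;k^{(i)})-g_j(x;k)|\le\delta$ for every possible $k$, every $i\in\mathcal H_0$, every $j$ and $x\in\{k_j,m_j-k_j\}$.
\end{assumption}

Assumption~\ref{as:null} follows from the uniform nulls and conditionally independent counts of \cite{PM}. Assumption~\ref{as:delta} names their parameter $\delta$, which is $O(1/\lambda+1/N)$ for the fit \eqref{eq:fit} (Appendix~\ref{app:assumptions}). The working model may be wrong, and the labels may be fixed or random.

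\section{Decision Rules and FDR Control}\label{sec:rules}
We first bound the error of Rule~2 at every level, then show that the bound is optimal, and finally give the certificate.

\paragraph{Rule 2: The plug-in mirror \cite{PM}.}
Let $R(t)=\#\{i:T_i\le t\}$ and $A(t)=\#\{i:\tilde T_i\le t\}$. Call $t$ \emph{feasible} at level $\tau\in(0,1)$ if
\begin{equation}\label{eq:feasible}
1+A(t)\le\tau R(t).
\end{equation}
The cutoff $\hat t$ is the largest feasible value among the $2N$ scores, and the rule rejects $\{i:T_i\le\hat t\}$. If no value is feasible, it rejects nothing. From now on $R$ and $V$ refer to this rule.

\begin{definition}[Crowding]
Let $N_\partial(w)$ be the number of null scores within distance $w$ of $\hat t$, with $N_\partial=0$ if $R=0$. The \emph{crowding} at the cutoff and its mean are
\[
B=\max_{d=1,2,\dots}\frac{N_\partial(d\delta)}{d},\qquad \bar B=\E B .
\]
\end{definition}

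\begin{theorem}[Rule 2 error control without threshold or ranking stability]\label{thm:main}
Let Assumptions~\ref{as:null} and~\ref{as:delta} hold. Put $\Gamma(r)=\sqrt r+\bar B\log(e+r/\bar B)$, where the second term is $0$ if $\bar B=0$. There is a universal constant $C$ such that, for all $\tau\in(0,1)$ and $r\ge1$,
\[
\FDR-\tau\le\E(\FDP-\tau)_+\le\Pr(0<R<r)+C\,\frac{\Gamma(r)}{r},
\qquad
\mFDR-\tau\le C\,\frac{\Gamma(N)}{\E R}.
\]
\end{theorem}

The FDR bound does not involve $N$, so it also covers sparse problems. In the regime of \cite{PM}, where the number of discoveries is proportional to $N$, it takes the following form.

\begin{corollary}\label{cor:rates}
Suppose also that $N\ge2$ and $\Pr(R<cN)\le N^{-1/2}$. For the mFDR, $\E R\ge cN$ is enough. With implied constants depending only on $c$ and $\rho$:
\begin{enumerate}
\item[(i)] If $\E\sup_{w\ge\delta}N_\partial(w)/w\le\rho N$, then $\FDR$ and $\mFDR$ are at most $\tau+O\big(\delta\log(e/\delta)+N^{-1/2}\big)$.
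\item[(ii)] If only $\E N_\partial(w)\le\rho Nw$ for all $w\ge\delta$, the same holds with $\log^2(e/\delta)$ in place of $\log(e/\delta)$.
\end{enumerate}
\end{corollary}

Condition (ii) follows from the bounded boundary density assumed in \cite{PM}. That assumption covers $w$ up to a constant, and for larger $w$ it suffices that $N_\partial\le2N$. Their discrimination condition is not needed.

\medskip\noindent\emph{Proof walkthrough (full proof in Appendix~\ref{app:upper}).}
Feasibility bounds $V-\tau R$ by the difference between the numbers of null $T_i$ and null $\tilde T_i$ below the cutoff. We control this difference at all uncrowded thresholds at once, so jumps of the cutoff no longer matter. We approximate the indicator of a threshold by ramps running between order statistics of the null scores. On a wide ramp many values move a little after a flip, and on a narrow ramp few values move at all. In either case $d$ flips cause a total change of at most $5Bd$. A fixed-point count turns this into an exponential inequality, and chaining over nested ramps gives the theorem.

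\begin{theorem}[Optimality of the slack]\label{thm:lower}
Fix $\tau\in(0,1/5]$. There are constants $c,\rho,\delta_0,N_0>0$ with the following property. For every $N\ge N_0$ and $\delta\in[1/N,\delta_0]$, there are independent counts with $m_i=1$ and uniform nulls, and scores satisfying Assumption~\ref{as:delta}, such that
\[
\min\{\FDR,\mFDR\}\ge\tau+c\big(\delta\log(1/\delta)+N^{-1/2}\big).
\]
Almost surely $R\ge cN$, and every interval of length $w\ge\delta$ contains at most $\rho Nw$ null scores. For $\delta=1/N$, the scores can be those of the kernel fit \eqref{eq:fit} with fixed pooled parameters.
\end{theorem}

So Corollary~\ref{cor:rates}(i) is sharp up to constants. Even the kernel estimator can exceed $\tau$ by order $N^{-1/2}$ when $\delta=1/N$.

\medskip\noindent\emph{Proof sketch (full proof in Appendix~\ref{app:lower}).}
For the $N^{-1/2}$ term we create two competing cutoffs. The fluctuation of the fitted surface tends to select the one with the larger FDP. For the other term we create about $1/(\delta\log(1/\delta))$ blocks of nulls. In a rare block, a stable learner can place order $N\delta\log(1/\delta)$ extra positive signs first. The cutoff then stops at that block or later.

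\paragraph{Rule 3: The certified mirror.}
Run Rule~2. From the same scores, compute
\[
A^+=\max\big\{A(t+4\delta):\ t\in\mathbb R,\ A(t)\le\tau\,(1+R(t+4\delta))\big\},
\qquad
\pi=\min\Big\{1,\frac{\tau R}{1+A^+}\Big\}.
\]
Report the rejections of Rule~2 with probability $\pi$, and otherwise report none. This requires one sort and no refitting. Let $p(\tau)=\E[(1-\pi)\I\{R>0\}]$ be the probability that the two rules disagree.

\begin{theorem}[Exact control, and the slack at typical levels]\label{thm:cert}
Let Assumptions~\ref{as:null} and~\ref{as:delta} hold.
\begin{enumerate}
\item[(a)] We have $\E[V/(1+A^+)]\le1$. Hence Rule~3 has $\FDR\le\tau$, and Rule~2 has $\FDR\le\tau+p(\tau)$.
\item[(b)] Let $0<\tau_1<\tau_2<1$ and $1\le r\le N$. Let $R_{\tau_1}$ be the value of $R$ at level $\tau_1$, and put $M=\max\{A(t+4\delta)-A(t):A(t)\le\tau_2(N+1)\}$. Then
\[
\int_{\tau_1}^{\tau_2}p(\tau)\,d\tau\le\Pr(R_{\tau_1}<r)+\frac{\E M+2}{r}\log\frac{2N}{\tau_1r}.
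\]
\item[(c)] Set $\hat t=0$ when no value is feasible. If a null flip always moves $\hat t$ by at most $C_0\delta$, then for every $r\ge1$ Rule~2 has
\[
\FDR\le\tau+\Pr(0<R<r)+\frac{\E N_\partial(2(1+C_0)\delta)}{\tau r}.
\]
\end{enumerate}
\end{theorem}

Suppose that $\E M=O(N\delta+1)$ and $\Pr(R_{\tau_1}<cN)=O(1/N)$. Then the right side of (b) is $O(\delta+1/N)$. Averaged over the level, Rule~2 therefore has the slack sought in \cite{PM}, and the exact Rule~3 differs from it with probability of the same order. Part~(c) shows that threshold stability, used in \cite{PM} for the mFDR, already controls the FDR. Randomization can be avoided by computing $R$ and $A^+$ at a level $\tau'<\tau$ and reporting only if $1+A^+\le\tau R$. By (a), this also has $\FDR\le\tau$.

\medskip\noindent\emph{Proof sketch (full proof in Appendix~\ref{app:cert}).}
Charge each false rejection to the data set in which that null is flipped. The charges can be counted using only double flips, and $A^+$ covers every cutoff that two flips can produce. If $1+A^+$ is much larger than $\tau R$, a slightly higher level gives many more rejections. The number of rejections is monotone in the level and at most $N$, so this happens only on a small set of levels.

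\begin{remark}[Crowding cannot be ignored, but it can be prevented]
Take $K=I$, $m_i=1$, fixed pooled parameters with $\bar\alpha\in(0,1)$, and any large $\lambda$. Then $\hat\alpha(\loc_i)$ takes one value when $k_i=0$ and a larger value when $k_i=1$. The scores $T_i$ with $k_i=0$ lie strictly below all mirror scores. Under the global null, Rule~2 thus rejects as soon as $1/\tau$ counts are zero, and its FDR tends to $1$ however small $\delta$ is.

On the other hand, suppose the scores lie in $[0,1]$ and $\delta\ge1/N$. Replace $g_j$ by $(1-\sigma)g_j+\sigma\xi_j$, where $\sigma\in(0,1)$ and the $\xi_j$ are independent and uniform on $[0,1]$. Assumption~\ref{as:delta} still holds given $\xi$. Cut $[0,1]$ into at most $N+1$ cells of length $\delta$. Given the counts, the number $Z$ of the $T_j$ in a cell satisfies $\E e^Z\le e^{2N\delta/\sigma}$, and likewise for the $\tilde T_j$. By Jensen's inequality, $\bar B$ and $\E M$ are then $O(N\delta/\sigma+\log(N+1))$ for every learner.
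\end{remark}

\section{Conclusions and Limitations}
The plug-in mirror rule needs no hypothesis on the stability of its cutoff or ranking. Under bounded score density and with order $N$ discoveries, its worst-case slack has order $\delta\log(1/\delta)+N^{-1/2}$ and its average slack over levels is $O(\delta+1/N)$. A single-fit certificate removes the slack.

\textbf{Limitations.} (1)~The constant in Theorem~\ref{thm:main} is large, so Theorem~\ref{thm:cert} is the more practical guarantee. We report no experiments. (2)~We do not know whether the second logarithm in Corollary~\ref{cor:rates}(ii) is necessary. (3)~The logarithmic lower bound uses a purpose-built learner. The $N^{-1/2}$ bound uses the estimator \eqref{eq:fit} with a bounded kernel of rank two. That kernel does not meet the spectral and unit-diagonal conditions which \cite{PM} impose in order to bound $\delta$. (4)~Rule~3 needs a value of $\delta$ that is valid for all data sets. Budgets chosen adaptively from the counts may violate Assumption~\ref{as:null}.

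\begin{thebibliography}{99}\small
\bibitem{PM} B. Perets and S. Mannor. Finite resources false discovery rate control in structured hypothesis spaces. arXiv:2606.15393, 2026.
\bibitem{BC} R. F. Barber and E. J. Cand\`es. Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2015.
\bibitem{AdaPT} L. Lei and W. Fithian. AdaPT: an interactive procedure for multiple testing with side information. \emph{J. R. Stat. Soc. B} 80, 2018.
\bibitem{IHW} N. Ignatiadis and W. Huber. Covariate powered cross-weighted multiple testing. \emph{J. R. Stat. Soc. B} 83, 2021.
\bibitem{CAMT} X. Zhang and J. Chen. Covariate adaptive false discovery rate control with applications to omics-wide multiple testing. \emph{J. Amer. Statist. Assoc.} 117, 2022.
\bibitem{SABHA} A. Li and R. F. Barber. Multiple testing with the structure-adaptive Benjamini--Hochberg algorithm. \emph{J. R. Stat. Soc. B} 81, 2019.
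\bibitem{BCS} R. F. Barber, E. J. Cand\`es and R. J. Samworth. Robust inference with knockoffs. \emph{Ann. Statist.} 48, 2020.
\bibitem{Zhang} X. Zhang. Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084, 2026.
\bibitem{PM0} B. Perets and S. Mannor. Controlling false discovery in arbitrarily structured hypothesis spaces via reproducing kernels. arXiv:2605.17559, 2026.
\bibitem{BE} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.} 2, 2002.
\bibitem{NN} T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
\bibitem{BKZ} O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. \emph{COLT}, 2020.
\bibitem{Dew} P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.
\bibitem{RB} Z. Ren and R. F. Barber. Derandomised knockoffs: leveraging e-values for false discovery rate control. \emph{J. R. Stat. Soc. B} 86, 2024.
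\bibitem{XR} Z. Xu and A. Ramdas. More powerful multiple testing under dependence via randomization. arXiv:2305.11126, 2023.
\bibitem{Dirksen} S. Dirksen. Tail bounds via generic chaining. \emph{Electron. J. Probab.} 20, 2015.
\end{thebibliography}

\appendix

\section{The Displacement Assumption for the Kernel Fit}\label{app:assumptions}
The strong convexity argument of \cite{BE} gives the order of $\delta$ stated in \cite{PM}, with no condition on the spectrum of $K$. Let $\ell_j(\alpha,b)$ be the $j$th negative log-likelihood term of \eqref{eq:fit} plus its boundary penalty.

\begin{lemma}
Suppose $K(x,x)\le1$ and a null flip moves each pooled parameter by at most $c/N$. Suppose some rectangle contains all fitted pairs $(\hat\alpha(\loc_j),b)$ with margin $c/N$. On it, uniformly in $j$ and the count, let $|\partial_\alpha\ell_j|\le c$, and let $\partial_\alpha\ell_j$ and the local FDR be $c$-Lipschitz. Then Assumption~\ref{as:delta} holds with $\delta=O(1/\lambda+1/N)$.
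\end{lemma}
\begin{proof}
Let $F$ and $F'$ be the objectives before and after the flip, as functions of $\alpha-\bar\alpha$, and let $h$ and $h'$ be their minimizers. Then $\nabla F'(h)=\nabla F'(h)-\nabla F(h)=\sum_je_jK(\cdot,\loc_j)$, where $e_j$ is the change in $\partial_\alpha\ell_j$. We have $|e_j|\le2c$ at the flipped index and $|e_j|=O(1/N)$ elsewhere. Since $F'$ is $2\lambda$-strongly convex,
\[
\|h'-h\|_\infty\le\|h'-h\|_{\mathcal H_K}\le\frac{1}{2\lambda}\sum_j|e_j|=O(1/\lambda).
\]
The Lipschitz bound on the local FDR finishes the proof.
\end{proof}

\section{Rule 2 Guarantees and Error Control}\label{app:upper}
Here $C$ is a universal constant that may change from line to line, and $\dist$ is Hamming distance.

\subsection{Setup and shared objects}
Let $n=|\mathcal H_0|$. Draw a copy $k^\circ$ of the counts and independent uniform signs $\eps\in\{\pm1\}^n$. Obtain $k$ from $k^\circ$ by flipping the nulls with $\eps_j=-1$. By Assumption~\ref{as:null}, $k$ has the correct law. Condition on everything except $\eps$.

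Each null $j$ has two \emph{slots}, $(j,+)$ and $(j,-)$, with scores
\[
S_{j,+}(\eps)=g_j(k_j^\circ;k),\qquad S_{j,-}(\eps)=g_j(m_j-k_j^\circ;k).
\]
These are $\delta$-Lipschitz in $\eps$, and $T_j=S_{j,\eps_j}$, $\tilde T_j=S_{j,-\eps_j}$. They take finitely many values, all in some interval $[-\Lambda,\Lambda]$ with $\Lambda>0$. For $t$ in this interval, define
\[
n(t)=\#\{z:S_z\le t\},\qquad B(t)=\max_{d=1,2,\dots}\frac{\#\{z:|S_z-t|\le d\delta\}}{d},
\]
\[
D(t)=\sum_{j\in\mathcal H_0}\big(\I\{T_j\le t\}-\I\{\tilde T_j\le t\}\big)
=\sum_{j\in\mathcal H_0}\eps_j\big(\I\{S_{j,+}\le t\}-\I\{S_{j,-}\le t\}\big).
\]

\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{Step 1: An exponential inequality on part of the cube.}
We follow the fixed-point argument of \cite{NN}. The differences are that $f$ is defined only on a subset, and that only its total sensitivity is bounded.

\begin{lemma}\label{lem:tilt}
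Let $G\subseteq\{\pm1\}^n$, $f:G\to[-1,1]^n$, $\beta\ge1$ and $W>0$. Suppose that for all $\eps\in G$ and $d\ge1$,
\[
\sum_jf_j(\eps)^2\le W,\qquad
\sum_j\ \max_{\eps'\in G:\ \dist(\eps,\eps')=d}|f_j(\eps')-f_j(\eps)|\le\beta d,
\]
where an empty maximum is $0$. Then for all $h>0$,
\[
\Pr\big(\eps\in G,\ \langle\eps,f(\eps)\rangle>2\sqrt{Wh}+11\beta h\big)\le2e^{-h}.
\]
\end{lemma}
\begin{proof}
Let $0<s\le1/(11\beta)$, and let $U_1,\dots,U_n$ be independent and uniform on $[-1,1]$. Call $\eps\in G$ \emph{fixed} if $\eps_jU_j\le s\eps_jf_j(\eps)$ for all $j$. The number $Z$ of fixed points satisfies
\[
\E Z=2^{-n}\sum_{\eps\in G}\prod_j\big(1+s\eps_jf_j(\eps)\big).
\]
Condition on a given $\eps$ being fixed. The $U_j$ remain independent and have densities at most $2$. Let $a_j$ be the $j$th maximum in the hypothesis. Suppose $\eps'\in G$ differs from $\eps$ exactly on a set $J$ of size $d$. For $\eps'$ to be fixed, each $U_j$ with $j\in J$ must lie between $sf_j(\eps)$ and $sf_j(\eps')$. So the expected number of fixed points at distance $d$ is at most
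\[
\sum_{|J|=d}\prod_{j\in J}2sa_j\le\frac{(2s\beta d)^d}{d!}\le(2es\beta)^d\le2^{-d}.
\]
Hence $(\E Z)^2\le\E Z^2\le2\E Z$, and $\E Z\le2$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we get
$\E[\I_G\exp(s\langle\eps,f\rangle-s^2W)]\le2$.
Apply Markov's inequality with $s=\min\{\sqrt{h/W},1/(11\beta)\}$.
\end{proof}

\paragraph{Step 2: Ramps between order statistics.}
Let $Q_1\le\dots\le Q_{2n}$ be the ordered slot scores. Put $Q_0=-2\Lambda$, and $Q_l=2\Lambda$ for $l>2n$. Each $Q_l$ is $\delta$-Lipschitz in $\eps$. Fix $\beta\ge1$. For an integer interval $I=\{l_1,\dots,l_2-1\}$, let $G_I$ be the set of $\eps$ for which some $t$ has $n(t)\in I$ and $B(t)\le\beta$. Such a $t$ satisfies $Q_{l_1}\le t<Q_{l_2}$. On $G_I$, define
\[
\varphi^I_z=\min\Big\{1,\Big(\frac{Q_{l_2}-S_z}{Q_{l_2}-Q_{l_1}}\Big)_+\Big\},\qquad f^I_j=\varphi^I_{j,+}-\varphi^I_{j,-}.
\]
The ramp equals $1$ for $S_z\le Q_{l_1}$ and $0$ for $S_z\ge Q_{l_2}$. Fewer than $|I|$ slots lie strictly between these two values.

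\begin{lemma}\label{lem:ramp}
For $\eps\in G_I$ and $d\ge1$,
\[
\sum_z\ \max_{\eps'\in G_I:\ \dist(\eps,\eps')=d}|\varphi^I_z(\eps')-\varphi^I_z(\eps)|\le5\beta d.
\]
\end{lemma}
\begin{proof}
Let $w=Q_{l_2}(\eps)-Q_{l_1}(\eps)$. Fix $z$ and $\eps'$, and write $\varphi,\varphi'$ for the two ramp values. Let $F(y)=(1-y)Q_{l_2}+yQ_{l_1}-S_z$ at $\eps$, and let $\tilde F$ be the same function at $\eps'$. Then $F$ has slope $-w$, and $|F-\tilde F|\le2d\delta$ on $[0,1]$. If $\varphi'>\varphi$, then $F(\varphi)\le0\le\tilde F(\varphi')$, so
$w(\varphi'-\varphi)=F(\varphi)-F(\varphi')\le2d\delta$.
If $\varphi'<\varphi$, the same argument applies with the signs reversed. Thus $|\varphi'-\varphi|\le\min\{1,2d\delta/w\}$.

Moreover, $\varphi'=\varphi$ unless $S_z(\eps)$ is within $2d\delta$ of $[Q_{l_1}(\eps),Q_{l_2}(\eps)]$. This interval contains a point $t$ with $B(t)\le\beta$. So at most $\beta\lceil w/\delta+2d\rceil\le\beta(w/\delta+3d)$ slots contribute. The sum is at most $\beta(w/\delta)(2d\delta/w)+3\beta d=5\beta d$.
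\end{proof}

\paragraph{Step 3: All uncrowded thresholds at once.}
As in \cite{Dirksen}, the chain starts at a resolution set by the confidence level.

\begin{lemma}\label{lem:max}
Let $r,\beta\ge1$, and let $x\ge1$ be an integer. With probability at least $1-e^{-x}$, every $t$ with $n(t)\le r$ and $B(t)\le\beta$ satisfies
\[
D(t)\le C\big(\sqrt{rx}+\beta x+\beta\log(e+r/\beta)\big).
\]
\end{lemma}
\begin{proof}
Let $W_{-1}$ be the power of two in $(r,2r]$. For $\nu\ge0$, put $h_\nu=2^\nu x$ and $W_\nu=\max\{1,2^{-h_\nu}W_{-1}\}$. Level $\nu$ partitions $\{0,\dots,W_{-1}-1\}$ into at most $2^{h_\nu}$ intervals of length $W_\nu$. These partitions are nested. Stop at the first level $\bar\nu$ with $W_{\bar\nu}\le\beta$. Then $h_{\bar\nu}\le\max\{x,2\log_2(2r/\beta)\}$.

For $I$ at level $\nu$, let $I^-$ be its parent, with $f^{I^-}=0$ if $\nu=0$. For $\nu\ge1$ we have $G_I\subseteq G_{I^-}$. On $G_I$, the vector $(f^I-f^{I^-})/2$ lies in $[-1,1]^n$ and has at most $W_{\nu-1}$ nonzero entries. Indeed, two nested ramps agree outside the open score interval of the parent, and a ramp at level $0$ is nonzero on fewer than $W_{-1}$ slots. By Lemma~\ref{lem:ramp}, Lemma~\ref{lem:tilt} applies with $5\beta$ in place of $\beta$. Take $h=4h_\nu$. Except with probability $2e^{-4h_\nu}$,
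\[
\eps\in G_I\quad\Longrightarrow\quad\langle\eps,f^I-f^{I^-}\rangle\le8\sqrt{W_{\nu-1}h_\nu}+440\beta h_\nu .
\]
The total failure probability is at most $\sum_\nu2^{h_\nu}\cdot2e^{-4h_\nu}\le e^{-x}$.

Given $t$ as in the statement, add these inequalities over the intervals containing $n(t)$. For the last such interval, $|D(t)-\langle\eps,f^I\rangle|\le W_{\bar\nu}\le\beta$. Also $\sum_{\nu\le\bar\nu}h_\nu\le2h_{\bar\nu}$. Finally, $W_{\nu-1}\le2r\cdot2^{-2^{\nu-1}}$ for $1\le\nu\le\bar\nu$, so $\sum_{\nu\le\bar\nu}\sqrt{W_{\nu-1}h_\nu}\le C\sqrt{rx}$.
\end{proof}

\paragraph{Step 4: Random crowding.}
Lemma~\ref{lem:max} remains true after the conditioning is removed. Put $\Delta=(V-\tau R)_+\I\{R\le r\}$, so that $\Delta\le r$. We claim that
\begin{equation}\label{eq:excess}
\E\Delta\le C\,\Gamma(r).
\end{equation}
On $\{0<R\le r\}$, feasibility gives $A(\hat t)\le\tau R$. Hence $V-\tau R\le D(\hat t)$ and $n(\hat t)\le2r$. Also $B=B(\hat t)$.

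The function $\psi(y)=y\log(e+r/y)$ increases from $0$ to $\infty$. Define $\beta_0$ by $\psi(\beta_0)=\max\{\psi(1),\psi(\bar B),\sqrt r\}$, and let $L=\log(e+r/\beta_0)$. Then
\[
\beta_0\ge1\vee\bar B,\qquad\sqrt r\le\beta_0L\le2\Gamma(r),\qquad re^{-L}\le\beta_0 .
\]
Apply Lemma~\ref{lem:max} with parameters $(2r,2^i\beta_0,x+i)$ for all $i\ge0$. All these bounds hold with probability at least $1-2e^{-x}$. Use the smallest $i$ with $B\le2^i\beta_0$, for which $2^i\beta_0\le B':=2B+\beta_0$. If $B\le r$, then $i\le3L$ and $\sqrt{ri}\le2^i\sqrt r\le B'L$. Therefore
\begin{equation}\label{eq:tail}
\Delta\le C\big(x\sqrt r+B'(x+L)\big).
\end{equation}
If $B>r$, then \eqref{eq:tail} holds because $\Delta\le r$.

Let $Y$ be the least integer $x\ge1$ satisfying \eqref{eq:tail}. Then $\Pr(Y>x)\le2e^{-x}$, so $\E Y\le3$. Splitting on whether $Y\le\lceil L\rceil$ gives
\[
\E\Delta\le C\big(\sqrt r\,\E Y+3L\,\E B'\big)+2re^{-L}\le C\beta_0L,
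\]
which proves \eqref{eq:excess}.

\paragraph{Step 5: The two error rates.}
Taking $r=N$ in \eqref{eq:excess} gives the mFDR bound. For the FDR, split $\{R\ge r\}$ into the events $\{2^ir\le R<2^{i+1}r\}$. This gives
\[
\E(\FDP-\tau)_+\le\Pr(0<R<r)+C\sum_{i\ge0}\frac{\Gamma(2^{i+1}r)}{2^ir}.
\]
Since $\Gamma(2^{i+1}r)\le(2^{(i+1)/2}+i+2)\,\Gamma(r)$, the sum is at most $C\Gamma(r)/r$. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}
In case (i), $\bar B\le\rho N\delta$. In case (ii), let $J=\lceil\log_2(1/\delta)\rceil$. Grouping $d$ dyadically gives
\[
B\le\sum_{i=0}^{J-1}2^{-i}N_\partial(2^{i+1}\delta)+2N\cdot2^{-J},
\]
so $\bar B\le2N\delta(\rho J+1)$. Apply Theorem~\ref{thm:main} with $r=1\vee cN$, using that $\psi$ is increasing. \qed

\section{Proof of Theorem~\ref{thm:lower} (Optimality of the slack)}\label{app:lower}
Here constants may depend on $\tau$, and $N$ is large.

\subsection{Setup and shared objects}
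Put $q=(1-\tau)/(2\tau)\ge2$, $\mu=(1+\tau)/(1-\tau)>1$ and $n=\lfloor N/(3+2q)\rfloor$. Hypotheses $1,\dots,3n$ are null. The other $N_1=N-3n$ have count $0$ almost surely, and $2qn\le N_1\le2qn+O(1)$. Let
\[
\eps_j=1-2k_j,\qquad D_l=\eps_1+\dots+\eps_l,\qquad D^*=\max_{l\le3n}|D_l|.
\]
Doob's inequality gives $\E(D^*)^2\le12n$.

Call $g_j(0;k)$ the \emph{low} score of $j$ and $g_j(1;k)$ its \emph{high} score. In both constructions, all low scores lie below all high scores. Take a threshold $t$ below the high scores. Suppose it covers the low scores of $R_1$ non-nulls and of $l$ nulls, whose signs sum to $D$. The number of false rejections at $t$ is $V(t)=(l+D)/2$, and $A(t)=(l-D)/2$. Hence
\begin{equation}\label{eq:balance}
\tau R(t)-A(t)=\tfrac{1-\tau}{2}\big(R_1/q+\mu D-l\big),\qquad
V(t)-\tau R(t)=\tfrac{1-\tau}{2}\big(l+D-R_1/q\big).
\end{equation}
We will use two further facts.
\begin{enumerate}
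\item[(F1)] A threshold covering a high score has $A(t)\ge(3n-D^*)/2$, while $\tau N\le1.4(n+1)$. It is therefore infeasible unless $D^*\ge n/10$.
\item[(F2)] Suppose the cutoff is a low score and the next larger score raises $A$ by at most one. That score is infeasible, so $1\le\tau R-A(\hat t)<2$. Thus $|V-\tau R-D|\le2$ at the cutoff.
\end{enumerate}

\subsection{The kernel fit attains $N^{-1/2}$}
\paragraph{Step 1: The design.}
Fix $a=0.9$, $b=1.1$, $\bar\alpha=1/2$ and $\lambda=5N$. Split the non-nulls into a \emph{probe} $P$ of size $\lfloor qn\rfloor$ and a \emph{core} containing the rest. The core has at least $qn\ge2n$ members. Put $x_j=1-j/(3n)$ for null $j$, $x_j=1$ on the core and $x_j=0$ on the probe. Take
\[
K_{ij}=x_ix_j+\kappa\,\I\{i,j\in P\},
\]
with $\kappa\in(0,1]$ chosen below.

Write $u=1-\alpha$. For a sign $\eps$, the likelihood is proportional to $1+u\eps/10$, and the score is $(1-u)/(1+u\eps/10)$. The log-likelihood has $u$-derivative
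\[
w(\eps,u)=\frac{\eps}{10+u\eps}=\frac{10\eps-u}{100-u^2},\qquad\text{with}\quad\partial_uw=-w^2.
\]
For $u\in[0.5,0.52]$ we have $w(1,u)\ge0.095$ and $|w|\le0.106$. On this range, low scores are below $0.48$, high scores are above $0.5$, and both have $u$-derivative in $[-2,-1/2]$.

\paragraph{Step 2: The fit.}
The stationarity equations of \eqref{eq:fit} are solved by $u_j=\frac12+\beta x_j$ off the probe and $u_j=\frac12+y$ on it, where
\[
\Psi(\beta):=10N\beta-\sum_jx_j\,w(\eps_j,\tfrac12+\beta x_j)=0,\qquad
10Ny=\kappa|P|\,w(1,\tfrac12+y).
\]
On $[0,0.02]$ we have $\Psi'\ge10N$. The sum in $\Psi$ is at least $0.095\cdot2n-0.106\cdot1.5n\ge0.03n$ and at most $0.106N$. So for every $\eps$ there is a root $\beta\in[0.003n/N,\,0.02]$.

Let $\beta_*$ be the root of $\E\Psi$. For a null, $-0.006\le\E w\le0$. Hence
\[
0.18n\le10N\beta_*\le(N_1-|P|)\,w(1,\tfrac12+\beta_*).
\]
Choose $\kappa$ so that $y=\beta_*/3$. The upper bound gives $\kappa\le(N_1-|P|)/(3|P|)\le1$. All fitted values of $u$ lie in $[0.5,0.52]$, so the boundary penalty is inactive. By convexity, this solution is the minimizer.

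A flip changes $\Psi$ by at most $0.212$, so it changes each score by at most $1/N$. The null low scores increase with $j$, with gaps at least $\beta/(6n)\ge0.0005/N$, and so do the null high scores. This gives the density claim. The core's score has $A=0$ and is feasible, so $R\ge2n$ always.

\paragraph{Step 3: The position of the probe.}
The low score of null $j$ is at most that of the probe exactly when $\beta x_j\ge y$, that is, when
\[
j\le J:=2n+n(\beta-\beta_*)/\beta .
\]
By the mean value theorem, for some $\tilde\beta$ between $\beta$ and $\beta_*$,
\[
\beta-\beta_*=\frac1{\Psi'(\tilde\beta)}\sum_{j\le3n}\frac{10x_j}{100-(\frac12+\beta_*x_j)^2}\,\eps_j .
\]
The coefficients lie in $[0,0.101]$ and decrease in $j$. Summation by parts gives $J=2n+O(D^*)$.

As $N\to\infty$, $\E\Psi/n$ converges uniformly to a strictly increasing function, so $\beta_*$ has a positive limit. By the law of large numbers, $\Psi'(\tilde\beta)/n$ converges in probability to a constant. Therefore
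\[
\frac{J-2n}{\sqrt n}=\frac1{\sqrt n}\sum_{j\le3n}\omega(j/n)\,\eps_j+o_P(1),
\]
where $\omega$ is a fixed, continuous, strictly decreasing function on $[0,3]$. Since $\beta_*\Psi'\ge0.18n$, we have $0\le\omega\le0.101/0.18<1$.

Put $Y_n=(\mu D_{2n}-J+2n)/\sqrt n$, and let $Z$ be a standard Brownian motion. The central limit theorem gives
\[
\big(D_n/\sqrt n,\ D_{2n}/\sqrt n,\ Y_n\big)\Rightarrow(Z_1,Z_2,Y),\qquad Y=\mu Z_2-\int_0^3\omega\,dZ .
\]
The variance of $Y$ is positive because $\omega<\mu$.

\paragraph{Step 4: The cutoff and its bias.}
Work on the event $D^*\le n^{2/3}$. By the maximal Hoeffding inequality, its complement has probability at most $2\exp(-n^{1/3}/2)$. By (F1), the cutoff is a low score. Let $\hat l$ be the number of nulls it covers.

Before the probe, $R_1/q=n+O(1)$. From the probe on, $R_1/q=2n+O(1)$ and $l\ge\lfloor J\rfloor$. By \eqref{eq:balance}, $\hat l=2n+O(n^{2/3})$ if some threshold covering the probe is feasible, and $\hat l=n+O(n^{2/3})$ otherwise. By Kolmogorov's inequality, $D_l$ varies by $o_P(\sqrt n)$ within each of these two windows. So the first case coincides with $\{Y_n>0\}$ outside an event of probability $o(1)$.

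By (F2), $V-\tau R=D_{\hat l}+O(1)$ and $R=\hat l/(2\tau)+O(n^{2/3})$. Thus
\[
\frac{V-\tau R}{\sqrt n}\Rightarrow Z_1+(Z_2-Z_1)\I\{Y>0\},\qquad
\frac{\sqrt n\,(\FDP-\tau)}{2\tau}\Rightarrow Z_1+(\tfrac12Z_2-Z_1)\I\{Y>0\}.
\]
Both sequences are bounded in absolute value by $C(1+D^*)/\sqrt n$ on the event above, and by $C\sqrt n$ off it. They are therefore bounded in $L^2$, and their means converge. For centered jointly Gaussian variables, $\E[X\I\{Y>0\}]=\mathrm{Cov}(X,Y)/\sqrt{2\pi\mathrm{Var}\,Y}$. Here
\[
\mathrm{Cov}(Z_2-Z_1,Y)=\mu-\int_1^2\omega>0,\qquad
\mathrm{Cov}(\tfrac12Z_2-Z_1,Y)=\frac12\Big(\int_0^1\omega-\int_1^2\omega\Big)>0 .
\]
Hence both error rates are at least $\tau+cN^{-1/2}$. These scores satisfy Assumption~\ref{as:delta} for every $\delta\ge1/N$. This proves the theorem when $\delta\log(1/\delta)\le C_1N^{-1/2}$, for any fixed $C_1$.

\subsection{A stable learner attains $\delta\log(1/\delta)$}
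Now assume $\delta\log(1/\delta)>C_1N^{-1/2}$, with $C_1$ large and $\delta_0$ small. Put
\[
L=\lfloor\tfrac16\log(1/\delta)\rfloor,\qquad W=4\lfloor N\delta L\rfloor,\qquad H=W/10 .
\]
Then $W\ge cC_1\sqrt N$ and $W\le n/2$.

\paragraph{Step 1: A code with well-separated points.}
Given a set of codewords in $\{\pm1\}^W$, let $\mathcal A$ be the set of points $x$ with one codeword $v(x)$ within distance $W/4$ and no other within distance $W/4+2L$. Two points of $\mathcal A$ with different codewords are more than $2L$ apart.

Let $b_r$ be the size of a Hamming ball of radius $r$. For $r\ge W/4$ we have $\binom W{r+1}\le3\binom Wr$, so $b_{r+1}\le4b_r$. Make each point a codeword independently with probability $1/(2b_{W/4+2L})$. A given $x$ then belongs to $\mathcal A$ with probability at least
\[
\frac{b_{W/4}}{4\,b_{W/4+2L}}\ge\frac{16^{-L}}4\ge\frac{\sqrt\delta}4 .
\]
Fix a code for which $\mathcal A$ has at least this density.

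\paragraph{Step 2: The scores.}
Form $\lfloor n/W\rfloor$ consecutive blocks of length $W$ among the nulls $n+1,\dots,2n$. Suppose the sign vector $x$ of a block has $\dist(x,\mathcal A)<L$. All nearest points of $\mathcal A$ then share a codeword $v$. For $j$ in this block, put
\[
s_j=\big(1-\dist(x,\mathcal A)/L\big)\,\I\{v_j=-1\}.
\]
Put $s_j=0$ in all other cases. Adjacent vectors that are both at distance less than $L$ from $\mathcal A$ have the same $v$. So a flip changes each $s_j$ by at most $1/L$.

Null $j$ gets the low score $(j+Ws_j)/(4N)$. The $i$th non-null gets the low score $0$ if $i\le q(n-H)$. Otherwise it gets the $\lceil i/q+H\rceil$th smallest null low score. Each high score is the low score plus $1/2$.

A flip moves every score by at most $W/(4NL)\le\delta$. The null low scores form three families with gaps at least $1/(4N)$: the unshifted ones, those shifted in odd blocks, and those shifted in even blocks. This gives the density claim. The threshold $0$ is feasible, so $R\ge cN$ always. In \eqref{eq:balance} we now have
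\[
R_1=\min\big\{N_1,\ \lfloor q(\max\{l,n\}-H)\rfloor\big\}.
\]

\paragraph{Step 3: The excess at each possible cutoff.}
Suppose the cutoff is a low score with $l\ge n$. Then $R_1/q\le l-H$, so feasibility forces $D>0$, and \eqref{eq:balance} gives
\begin{equation}\label{eq:gain}
V-\tau R\ge\tfrac{1-\tau}2H\ge W/25 .
\end{equation}
If it is a low score with $l<n$, then (F2) gives $V-\tau R\ge-D^*-2$. If it is a high score, then (F1) gives $V-\tau R\ge-N\ge-CD^*$.

\paragraph{Step 4: The first case is likely.}
Suppose that $D^*\le W/20$ and that some block, with last index $j_0$, has $x\in\mathcal A$. The threshold $j_0/(4N)$ covers all earlier nulls, the members of this block with $v_j=1$, and no later nulls. So $n\le l\le2n$. Since $\langle v,x\rangle\ge W/2$,
\[
D=\tfrac12\big(D_{j_0-W}+D_{j_0}+\langle v,x\rangle\big)\ge W/5 .
\]
Thus $R_1/q+\mu D-l\ge W/10-1$, and this threshold is feasible by \eqref{eq:balance}. By (F1), the cutoff is a low score with $l\ge n$, so \eqref{eq:gain} holds.

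There are at least $c/(\delta L)$ independent blocks. The probability that none lies in $\mathcal A$ is at most $\exp(-c/(4L\sqrt\delta))\le1/4$. Kolmogorov's inequality gives $\Pr(D^*>W/20)\le1200n/W^2\le1/4$. So \eqref{eq:gain} holds with probability at least $1/2$. Since $cN\le R\le N$, Step~3 yields
\[
\E[V-\tau R]\ge\frac W{50}-C\sqrt N,\qquad\FDR-\tau\ge\frac W{50N}-\frac C{\sqrt N}.
\]
For large $C_1$, both error rates exceed $\tau$ by at least $W/(100N)\ge c\,\delta\log(1/\delta)$. In this regime that term dominates $N^{-1/2}$, which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:cert} (Exact control and typical levels)}\label{app:cert}
\paragraph{Step 1: Counting flips.}
Let $\mathcal R(k)$ be the rejection set of Rule~2, and put $Z(k)=\#\{j\in\mathcal H_0:j\in\mathcal R(k^{(j)})\}$. Suppose a statistic $Q(k)\ge1$ satisfies $Q(k)\ge Z(k^{(i)})$ for every null $i\in\mathcal R(k)$. With $0/0=0$, Assumption~\ref{as:null} gives
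\begin{equation}\label{eq:count}
\E\frac VQ\le\E\sum_{i\in\mathcal H_0}\frac{\I\{i\in\mathcal R(k)\}}{Z(k^{(i)})}
=\E\sum_{i\in\mathcal H_0}\frac{\I\{i\in\mathcal R(k^{(i)})\}}{Z(k)}\le1 .
\end{equation}

\paragraph{Step 2: Part (a).}
Call $t$ \emph{admissible} if $A(t)\le\tau(1+R(t+4\delta))$. Fix a null $i\in\mathcal R(k)$, and let $j\ne i$ be counted by $Z(k^{(i)})$. Then $j$ is rejected on the data with both $i$ and $j$ flipped. Let $t'$, $A'$ and $R'$ be the cutoff and counting functions for those data. Two flips move the fit by at most $2\delta$, so $\tilde T_j\le t'+2\delta$. Put $t=\max\{\hat t,\,t'-2\delta\}$, so that $\tilde T_j\le t+4\delta$.

We check that $t$ is admissible. This is clear if $t=\hat t$. Otherwise $T_i\le\hat t<t=t'-2\delta$. Then $A'(t')$ counts $i$, and it counts every index other than $i,j$ that $A(t)$ counts. So $A(t)\le1+A'(t')$. Likewise, $R(t+4\delta)$ counts $i$ and every index other than $i,j$ that $R'(t')$ counts. So $R'(t')\le1+R(t+4\delta)$. Since $t'$ is feasible for the flipped data,
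\[
A(t)\le1+A'(t')\le\tau R'(t')\le\tau\big(1+R(t+4\delta)\big).
\]

Taking the largest such $t$ over $j$ shows that $Z(k^{(i)})\le1+A^+$. So \eqref{eq:count} holds with $Q=1+A^+$. Rule~3 has FDR equal to $\E[\pi\,\FDP]\le\tau\,\E[V/(1+A^+)]\le\tau$. The FDR of Rule~2 exceeds this by $\E[(1-\pi)\FDP]\le p(\tau)$.

\paragraph{Step 3: Part (b).}
Fix data with $R_{\tau_1}\ge r$, and put $\eta=(M+2)/r$. For any $\tau\ge\tau_1$, let $R_\tau$ be the maximum of $R(t)$ over the $t$ satisfying \eqref{eq:feasible}. The function $F(\tau)=\log(\tau R_\tau)$ is increasing.

Let $\tau\in[\tau_1,\tau_2]$. Since $\hat t$ is admissible, the maximum defining $A^+$ is attained at some $t\ge\hat t$. Put $s=t+4\delta$. Then $R(s)\ge r$ and $A(t)\le\tau_2(N+1)$, so
\[
1+A^+=1+A(s)\le1+A(t)+M\le\tau R(s)+M+2\le(\tau+\eta)R(s).
\]
Thus $s$ is feasible at level $\tau+\eta$, and $1+A^+\le(\tau+\eta)R_{\tau+\eta}$. It follows that $1-\pi\le F(\tau+\eta)-F(\tau)$. If $\eta\le1$, then
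\[
\int_{\tau_1}^{\tau_2}(1-\pi)\,d\tau\le\int_{\tau_2}^{\tau_2+\eta}F-\int_{\tau_1}^{\tau_1+\eta}F\le\eta\log\frac{2N}{\tau_1r}.
\]
If $\eta>1$, the final bound still holds, because the integral is at most $1-\tau_1\le\log(1/\tau_1)$. On $\{R_{\tau_1}<r\}$ the integral is at most $1$. Taking expectations proves (b).

\paragraph{Step 4: Part (c).}
Put $w=2(1+C_0)\delta$. In Step~2 we now have $t'\le\hat t+2C_0\delta$, so $\tilde T_j\le\hat t+w$. Hence \eqref{eq:count} holds with $Q=1+\#\{j\in\mathcal H_0:\tilde T_j\le\hat t+w\}$. On $\{R>0\}$, feasibility gives $Q\le\tau R+N_\partial(w)$. Therefore
\[
\frac VR-\tau\frac VQ\le\frac VR\cdot\frac{N_\partial(w)}{\tau R+N_\partial(w)}\le\min\Big\{1,\frac{N_\partial(w)}{\tau R}\Big\}.
\]
Take expectations and split according to whether $R<r$. \qed

\end{document}
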